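\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}
\title{A Short Proof of Threshold Optimality for a Finite-Battery Source with Poisson Energy Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source stores Poisson energy arrivals in a battery of size $B$ and spends one unit on each status update, which is delivered instantly. Staleness is measured by a non-decreasing, unbounded, sub-exponential penalty $p$ of the Age of Information. Bacinoglu, Sun, Uysal and Mutlu showed that a monotone threshold policy minimizes the time-average expected penalty among all online policies, and identified the minimum with $p(\tau_B)$, where $\tau_B$ is the full-battery threshold. We give a short, self-contained proof. An explicit recursion assigns a price to each battery level. With these prices, a threshold rule maximizes the net gain between two updates on every sample path, and counting the moves of the battery up and down turns this into average optimality. No discounted problem, Snell envelope, Tauberian theorem or ergodic argument is needed. The equality with $p(\tau_B)$ is proved for every optimal monotone threshold policy when $p$ is continuous at $\tau_B$. At a jump the equality can fail, and we prove that the minimum lies between the one-sided limits of $p$.
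\end{abstract}

\begin{IEEEkeywords}
Age of information; non-linear age penalty; energy harvesting; finite battery; threshold policy.
\end{IEEEkeywords}

\section{Introduction}
The \emph{Age of Information} (AoI) \cite{Kaul} at a receiver is the time $\Delta(t)$ that has passed since its freshest update was generated. The harm done by stale data is often modelled by a non-decreasing \emph{age penalty} $p(\Delta(t))$. A source that runs on harvested energy cannot keep this penalty low simply by updating often. If it spends energy early, it may be caught with an empty battery. If it waits, the battery may overflow.

Bacinoglu, Sun, Uysal and Mutlu \cite{BSUM} resolved this tradeoff for Poisson energy arrivals and any finite battery size $B$. Their main result \cite[Theorems 1--3]{BSUM} has three parts. It is optimal to update when the age reaches a threshold $\tau_\ell$ that depends on the battery level $\ell$. The thresholds can be taken non-increasing in $\ell$. Finally, $p(\tau_B)$ equals the minimum average penalty.

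Their proof extracts this structure from an unknown discounted value function and then removes the discount. We instead write down the optimal policy first and verify it with one identity.

\subsection{Contributions}
All results are for the model of \cite{BSUM}: Poisson arrivals, instantaneous updates, and a non-decreasing, unbounded, sub-exponential penalty.
\begin{itemize}
\item We prove that a monotone threshold policy is optimal among all online policies (Theorem~\ref{thm:opt}). The tools are the intermediate value theorem and two textbook properties of the Poisson process.
\item The proof gives the thresholds through a recursion with one scalar unknown. It also shows that their expected total penalty is within a fixed constant of the optimum over every finite horizon.
\item We prove that the minimum average penalty lies in $[p(\tau_B^-),p(\tau_B^+)]$ for every optimal monotone threshold policy (Theorem~\ref{thm:full}). This is the equality of \cite{BSUM} when $p$ is continuous at $\tau_B$. An example shows that the equality can be false otherwise.
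\end{itemize}

\subsection{Paper Organization}
Section~\ref{sec:related} compares the argument with earlier ones, and Section~\ref{sec:model} fixes the model. Section~\ref{sec:main} states the results and specializes them to the average age. Section~\ref{sec:conc} concludes. The Appendix contains the proofs.

\section{Related Work}
\label{sec:related}
Threshold policies for a unit battery and the linear penalty were studied in \cite{BU,WYW}. Arafa, Yang, Ulukus and Poor treated the linear penalty for $B=2$ in \cite{AYUP2} and for all $B$ in \cite{AYUP}. They work with policies whose inter-update times have bounded second moments, reduce these to renewal policies, and solve a Lagrangian problem over one renewal epoch. They express the thresholds through the optimal average age, which is found by bisection. Our recursion is a counterpart of their description for general penalties.

The linear case was solved independently by optimal stopping in \cite{BSUMisit}, and \cite{BSUM} extended that approach to general penalties. There, a Snell envelope gives thresholds for a discounted problem, an induction on differences of the value function orders them, and a Tauberian theorem with a renewal-reward argument passes to the time average. The proof below uses none of these steps, and it needs neither the renewal reduction nor the moment restriction of \cite{AYUP}.

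Several of our ingredients are classical. Stopping when a decreasing gain rate changes sign is the monotone case of optimal stopping \cite{CRS}. Comparing a causal controller with a suitably charged clairvoyant one is the idea of information relaxation \cite{BSS}. Solving level by level from a trial value of the average cost is familiar in queueing control \cite{GH}, as is the balance of upward and downward crossings. Up to a shift and a scale, our prices play the role of the value differences in \cite{BSUM}. What we add is an explicit recursion for the prices, which makes their ordering immediate, and the direct verification that it permits.

\section{System Model}
\label{sec:model}
Energy units arrive according to a Poisson process $H(t)$ of rate $\mu>0$. The battery holds at most $B\geq1$ units, and arrivals that find it full are lost. An update costs one unit and resets the age to zero. The age and the battery level both start at zero.

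The information of the source is a right-continuous filtration $(\mathcal F_t)$ such that $H$ is adapted and its increments after $t$ are independent of $\mathcal F_t$. This covers the history of arrivals and updates, as well as independent randomization.

Given update times $0=Z_0\leq Z_1\leq\cdots$, put
\[
X_{k+1}=Z_{k+1}-Z_k,\qquad H_k(s)=H(Z_k+s)-H(Z_k).
\]
The energy $E_k$ left after the $k$-th update satisfies $E_0=0$ and
\[
E_{k+1}=\min\{E_k+H_k(X_{k+1}),B\}-1.
\]
Thus a unit may be spent at the instant it arrives, as threshold policies require. For $0\leq s<X_{k+1}$, the age and the battery level are
\[
\Delta(Z_k+s)=s,\quad E(Z_k+s)=\min\{E_k+H_k(s),B\}.
\]

\begin{definition}
A policy $\pi=(Z_0,Z_1,\ldots)$ is \emph{online} if each $Z_k$ is an almost surely finite stopping time and each $E_k\geq0$. The set of these policies is $\Pi^{\mathsf{online}}$.
\end{definition}

\begin{definition}
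\label{def:p}
An \emph{age-penalty function} is a non-decreasing $p:[0,\infty)\to[0,\infty)$ such that $p(s)\to\infty$ as $s\to\infty$ and $\int_0^\infty p(s)e^{-\alpha s}ds<\infty$ for every $\alpha>0$.
\end{definition}

Throughout, $p$ is such a function. The problem is
\begin{equation}
\label{eq:problem}
\min_{\pi\in\Pi^{\mathsf{online}}}\bar p_\pi,\qquad
\bar p_\pi=\limsup_{T\to\infty}\frac1T\,\Ex\int_0^T p(\Delta(t))\,dt.
\end{equation}

\begin{definition}
Let $\infty\geq\tau_1\geq\cdots\geq\tau_B\geq0$ with $\tau_B$ finite. The \emph{monotone threshold policy} with these thresholds sends each update at the first moment when the battery holds some $\ell\geq1$ units and the age is at least $\tau_\ell$.
\end{definition}

Such a policy is online. Its inter-update time $X_{k+1}$ is at least $\tau_B$, and at most the larger of $\tau_B$ and the time of the $B$-th jump of $H_k$.

Let $Y_i$ be the time of the $i$-th energy arrival, so that $Y_{i+1}$ has the Erlang density $\mu\Pr(H(s)=i)$. Let $A(T)$ be the number of updates in $[0,T]$. An online policy has $A(T)\leq H(T)$. We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$, except that a sign on a time argument, as in $p(\tau^\pm)$ or $E(t^-)$, denotes a one-sided limit. We set $p(0^-)=p(0)$.

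We use two standard facts about the Poisson process \cite{Bremaud}. The first is the compensation formula: for a bounded, adapted, left-continuous process $V$,
\begin{equation}
\label{eq:comp}
\Ex\int_{(0,T]}V(t)\,dH(t)=\mu\,\Ex\int_0^T V(t)\,dt.
\end{equation}
The second is the strong Markov property: $H_k$ is a Poisson process of rate $\mu$ independent of $\mathcal F_{Z_k}$. It gives Wald's identity in the following form. If $f(j,H)$ is integrable with mean $\bar f(j)$ for each $0\leq j<B$, then
\begin{equation}
\label{eq:wald}
\Ex\sum_{k=0}^{A(T)}f(E_k,H_k)=\Ex\sum_{k=0}^{A(T)}\bar f(E_k).
\end{equation}
Indeed, $E_k$ and $\{k\leq A(T)\}=\{Z_k\leq T\}$ are $\mathcal F_{Z_k}$-measurable, so we may condition term by term. The series converges absolutely because $\Ex A(T)\leq\mu T$.

\section{Main Results}
\label{sec:main}
We first attach a price $\theta_\ell$ to each non-empty battery level. Levels above $B$ receive the same price as level $B$, which takes care of overflow.

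\begin{lemma}
\label{lem:prices}
There are finite numbers
\[
\theta_1\geq\cdots\geq\theta_B=\theta_{B+1}=\cdots=\lambda>0
\]
such that the quantities
\begin{equation}
\label{eq:R}
R_j=\lambda+\sum_{i\geq1}\Ex\big[(\theta_{j+i}-p(Y_{i+1}))^+\big]
\end{equation}
satisfy
\begin{align}
R_j&=\Ex\min\{\theta_j,p(Y_1)\},\qquad 1\leq j<B,\label{eq:rec}\\
R_0&=\Ex\,p(Y_1).\label{eq:root}
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:prices}.
\end{proof}

The system is triangular. Given $\lambda$, equation \eqref{eq:rec} determines $\theta_{B-1},\ldots,\theta_1$ in turn, and \eqref{eq:root} then selects $\lambda$. The optimal policy updates when the penalty reaches the current price. The next statement contains Theorems 1 and 2 of \cite{BSUM}.

\begin{theorem}
\label{thm:opt}
The monotone threshold policy $\pi^*$ with the finite thresholds
\begin{equation}
\label{eq:tau}
\tau_\ell^*=\inf\{s\geq0:p(s)\geq\theta_\ell\},\qquad 1\leq\ell\leq B,
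\end{equation}
solves \eqref{eq:problem}, and $\bar p_{\pi^*}=\lambda$. More precisely, there is a constant $C=C(p,\mu,B)$ such that, for all $T>0$, the cost $\Ex\int_0^Tp(\Delta(t))\,dt$ is at least $\lambda T-C$ under every online policy and at most $\lambda T+C$ under $\pi^*$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:opt}.
\end{proof}

Here is the idea. Put $\theta_0=\lambda$. Imagine that the source earns $\theta_\ell$ per unit time at level $\ell$, pays the age penalty, and pays a fee $(\theta_j-\lambda)/\mu$ for each update that leaves $j$ units.

1. Between updates, once the battery is non-empty, the price can only fall and the penalty can only rise. Updating when they cross is therefore best even for a source that knows the future. Equations \eqref{eq:rec} and \eqref{eq:root} say that the expected best gain in an interval equals the fee paid at its start. So no policy makes an expected profit, and $\pi^*$ breaks even.

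2. The battery moves from $j$ to $j+1$ as often as it moves back, up to one move. Hence expected earnings minus fees equal $\lambda T$ up to a constant, whatever the policy. Breaking even thus means paying a penalty of $\lambda$ per unit time.

The same accounting gives the counterpart of \cite[Theorem 3]{BSUM}.

\begin{theorem}
\label{thm:full}
Every monotone threshold policy that solves \eqref{eq:problem}, including $\pi^*$, has a full-battery threshold $\tau_B$ with
\begin{equation}
\label{eq:full}
p(\tau_B^-)\leq\min_{\pi\in\Pi^{\mathsf{online}}}\bar p_\pi\leq p(\tau_B^+).
\end{equation}
In particular, if $p$ is continuous at $\tau_B$, then $p(\tau_B)$ equals the minimum average penalty.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:full}.
\end{proof}

The equality is stated in \cite{BSUM} without a continuity assumption, but at a jump it has to be read as \eqref{eq:full}. For example, let $p(s)=\lfloor s\rfloor$ and $\mu=1$. Then $0<\lambda\leq R_0=\Ex\lfloor Y_1\rfloor=1/(e-1)<1$, so the minimum is not a value of $p$ at all. On the other hand, \eqref{eq:full} allows us to redefine $p(\tau_B)$ as $\lambda$. This keeps $p$ non-decreasing, changes the cost of no policy, and restores the equality.

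\subsection{Average Age Case}
Let $p(s)=s$ and $\mu=1$, so that $\tau_\ell^*=\theta_\ell$ and $\Ex\min\{x,Y_1\}=1-e^{-x}$. The functions $\phi_i(x)=\Ex[(x-Y_i)^+]$ satisfy $\phi_1(x)=x-1+e^{-x}$ and $\sum_{i\geq1}\phi_i(x)=x^2/2$. Equations \eqref{eq:rec} and \eqref{eq:root} become
\[
e^{-\tau_j^*}=e^{-\lambda}-\frac{\lambda^2}{2}
-\sum_{i=1}^{B-1-j}\big[\phi_{i+1}(\tau^*_{j+i})-\phi_{i+1}(\lambda)\big]
\]
for $0\leq j<B$, with the left side read as $0$ when $j=0$.

For $B=1$ this is the known equation $e^{-\lambda}=\lambda^2/2$, with $\lambda\approx0.90$ \cite{WYW}. For $B=2$ it gives $e^{-\tau_1^*}=e^{-\lambda}-\lambda^2/2$ and
\[
(1+e^{-\tau_1^*})\,\tau_1^*=\lambda+\lambda^2/2+(1+\lambda)e^{-\lambda}.
\]
These are the equations obtained in \cite[(19), (23)]{AYUP2}, with solution $\lambda\approx0.72$ and $\tau_1^*\approx1.48$.

\section{Conclusion}
\label{sec:conc}
For Poisson energy arrivals and the penalties of Definition~\ref{def:p}, the optimality of monotone threshold policies follows from one recursion and one accounting identity. The thresholds are ordered because the prices are ordered. At the full-battery threshold the penalty crosses the optimal average, because that average is the price of a full battery.

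\begin{thebibliography}{11}
\bibitem{Kaul}
S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012, pp. 2731--2735.
\bibitem{BSUM}
B.~T. Bacinoglu, Y.~Sun, E.~Uysal, and V.~Mutlu, ``Optimal status updating with a finite-battery energy harvesting source,'' arXiv:1905.06679, 2019.
\bibitem{BU}
B.~T. Bacinoglu and E.~Uysal-Biyikoglu, ``Scheduling status updates to minimize age of information with an energy harvesting sensor,'' in \emph{Proc. IEEE ISIT}, 2017, arXiv:1701.08354.
\bibitem{WYW}
X.~Wu, J.~Yang, and J.~Wu, ``Optimal status update for age of information minimization with an energy harvesting source,'' arXiv:1706.05773, 2017.
\bibitem{AYUP2}
A.~Arafa, J.~Yang, S.~Ulukus, and H.~V. Poor, ``Age-minimal online policies for energy harvesting sensors with incremental battery recharges,'' arXiv:1802.02129, 2018.
\bibitem{AYUP}
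A.~Arafa, J.~Yang, S.~Ulukus, and H.~V. Poor, ``Age-minimal transmission for energy harvesting sensors with finite batteries: Online policies,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~1, 2020, arXiv:1806.07271.
\bibitem{BSUMisit}
B.~T. Bacinoglu, Y.~Sun, E.~Uysal-Biyikoglu, and V.~Mutlu, ``Achieving the age-energy tradeoff with a finite-battery energy harvesting source,'' in \emph{Proc. IEEE ISIT}, 2018, arXiv:1802.04724.
\bibitem{CRS}
Y.~S. Chow, H.~Robbins, and D.~Siegmund, \emph{Great Expectations: The Theory of Optimal Stopping}. Houghton Mifflin, 1971.
\bibitem{BSS}
D.~B. Brown, J.~E. Smith, and P.~Sun, ``Information relaxations and duality in stochastic dynamic programs,'' \emph{Oper. Res.}, vol.~58, no.~4, pp. 785--801, 2010.
\bibitem{GH}
J.~M. George and J.~M. Harrison, ``Dynamic control of a queue with adjustable service rate,'' \emph{Oper. Res.}, vol.~49, no.~5, pp. 720--731, 2001.
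\bibitem{Bremaud}
P.~Br\'emaud, \emph{Point Processes and Queues: Martingale Dynamics}. Springer, 1981.
\end{thebibliography}

\appendix
\subsection{The Proof of Lemma \ref{lem:prices}}
\label{app:prices}
Let $m=\Ex\,p(Y_1)\in(0,\infty)$ and $\psi(x)=\Ex\min\{x,p(Y_1)\}$. Since $p(Y_1)$ is unbounded, $\psi$ is a continuous, strictly increasing map of $[0,\infty]$ onto $[0,m]$. Extend its inverse continuously by $\psi^{-1}(y)=\infty$ for $m\leq y\leq\infty$. For a trial value $\lambda\geq0$, put $\theta_\ell=\lambda$ for $\ell\geq B$, and define
\[
\theta_j=\psi^{-1}(R_j),\qquad j=B-1,\ldots,1,
\]
with $R_j$ given by \eqref{eq:R}.

\emph{Existence.} The terms of \eqref{eq:R} with $j+i\geq B$ add up to
\[
\mu\int_0^\infty\Pr(H(s)\geq B-j)\,(\lambda-p(s))^+ds,
\]
which is finite and continuous in $\lambda$ because $p(s)\to\infty$. Each of the finitely many other terms is a continuous $[0,\infty]$-valued function of $\theta_{j+i}\in[0,\infty]$, infinite exactly when $\theta_{j+i}$ is. By downward induction on $j$, every $R_j$ is a continuous $[0,\infty]$-valued function of $\lambda$ that vanishes at $\lambda=0$. As $R_0\geq\lambda$, the intermediate value theorem gives $\lambda\in(0,m]$ with $R_0=m$, which is \eqref{eq:root}. Since $R_0$ is finite, so are all the $\theta_j$. Hence $\psi(\theta_j)=R_j$, which is \eqref{eq:rec}.

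\emph{Ordering.} If $B\geq2$, then
\[
\theta_{B-1}\geq\psi(\theta_{B-1})=R_{B-1}\geq\lambda=\theta_B.
\]
If $1\leq j\leq B-2$ and $\theta_{j+1}\geq\theta_{j+2}\geq\cdots$, then $R_j\geq R_{j+1}$ term by term, so $\theta_j\geq\theta_{j+1}$. \qed

\subsection{The Proof of Theorem \ref{thm:opt}}
\label{app:opt}
The thresholds \eqref{eq:tau} are finite and non-increasing by Lemma~\ref{lem:prices}. Put $\theta_0=\lambda$. Fix an online policy and a horizon $T$, and write $N=A(T)$.

\emph{Step 1: One interval.} For $s\geq0$, define the gain rate
\[
g_k(s)=\theta_{E_k+H_k(s)}-p(s).
\]
Let $U_k$ be the first $s\geq0$ with $E_k+H_k(s)\geq1$. Every online policy has $X_{k+1}\geq U_k$. Define the best gain, and the loss from stopping at age $x$, by
\[
G_k=\int_0^{U_k}\!g_k+\int_{U_k}^\infty\! g_k^+,\qquad
L_k(x)=G_k-\int_0^x\! g_k.
\]
For $x\geq U_k$ we have
\begin{equation}
\label{eq:loss}
L_k(x)=\int_{U_k}^x g_k^-+\int_x^\infty g_k^+\geq0.
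\end{equation}
The function $g_k$ is non-increasing on $[U_k,\infty)$. Under $\pi^*$, by \eqref{eq:tau}, it is positive on $[U_k,X_{k+1})$ and non-positive on $(X_{k+1},\infty)$. Therefore
\begin{equation}
\label{eq:zero}
L_k(X_{k+1})=0\quad\text{under }\pi^*.
\end{equation}

Next we check that
\begin{equation}
\label{eq:mean}
\mu\,\Ex[G_k\mid\mathcal F_{Z_k}]=\theta_{E_k}-\lambda.
\end{equation}
The mean exists because $|G_k|\leq\theta_1\tau_1^*+\int_0^{U_k}p$. Given $E_k=j$, split the integrals in $G_k$ according to the value $i$ of $H_k(s)$, and recall that $\mu\Pr(H(s)=i)$ is the density of $Y_{i+1}$. The values $i\geq1$ contribute $R_j-\lambda$ to the left side of \eqref{eq:mean}. The value $i=0$ contributes $\Ex[(\theta_j-p(Y_1))^+]$ if $j\geq1$, and $\theta_0-\Ex\,p(Y_1)$ if $j=0$. By \eqref{eq:rec} and \eqref{eq:root}, this is $\theta_j-R_j$ in both cases. Adding the two contributions proves \eqref{eq:mean}.

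\emph{Step 2: Adding the intervals.} Let $\Phi(\ell)=\sum_{j=0}^{\ell-1}(\theta_j-\lambda)$, and follow $\Phi$ of the battery level. An arrival that finds $j$ units raises it by $\theta_j-\lambda$. This holds for a lost arrival too, since $\theta_B=\lambda$. An update that leaves $j$ units lowers it by $\theta_j-\lambda$. Hence
\[
\Phi(E(T))=\int_{(0,T]}\!(\theta_{E(t^-)}-\lambda)\,dH(t)-\sum_{k=0}^N(\theta_{E_k}-\lambda),
\]
where the term $k=0$ is zero. Taking expectations with \eqref{eq:comp}, \eqref{eq:wald} and \eqref{eq:mean} gives
\[
\frac1\mu\Ex\,\Phi(E(T))=\Ex\int_0^T\theta_{E(t)}\,dt-\lambda T-\Ex\sum_{k=0}^NG_k.
\]
On the other hand, cutting $[0,T]$ at the update times gives
\begin{multline*}
\int_0^T\big(\theta_{E(t)}-p(\Delta(t))\big)dt\\
=\sum_{k=0}^NG_k-\sum_{k<N}L_k(X_{k+1})-L_N(T-Z_N).
\end{multline*}
Together these yield the identity
\begin{equation}
\label{eq:identity}
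\Ex\int_0^Tp(\Delta(t))\,dt=\lambda T+\Ex\sum_{k<N}L_k(X_{k+1})+r_T,
\end{equation}
where $r_T=\Ex\,\Phi(E(T))/\mu+\Ex\,L_N(T-Z_N)$. The sum in \eqref{eq:identity} is non-negative by \eqref{eq:loss}, and it vanishes under $\pi^*$ by \eqref{eq:zero}. It remains to bound $r_T$ from below for all policies and from above for $\pi^*$.

\emph{Step 3: The remainder.} Clearly $0\leq\Phi(E(T))\leq B\theta_1$. Put $x=T-Z_N$. Under $\pi^*$, \eqref{eq:zero} gives
\[
L_N(x)=\int_x^{X_{N+1}}g_N\leq\int_0^\infty(\theta_1-p)^+\leq\theta_1\tau_1^*,
\]
so $r_T\leq\theta_1(B/\mu+\tau_1^*)$.

Now take any online policy. If $x\geq U_N$, then $L_N(x)\geq0$. Otherwise no energy arrives in $(Z_N,T]$, and $Z_N+U_N$ is the first arrival after $T$. So $U_N$ is at most the length $D$ of the interarrival interval containing $T$, with time $0$ counted as an arrival, and
\[
L_N(x)\geq\int_x^{U_N}g_N\geq-\int_0^Dp.
\]
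The parts of that interval before and after $T$ are independent and distributed as $\min\{Y_1,T\}$ and $Y_1$. Thus $\Pr(D>s)\leq\Pr(Y_2>s)=(1+\mu s)e^{-\mu s}$, and
\begin{equation}
\label{eq:rem}
r_T\geq-\int_0^\infty p(s)(1+\mu s)e^{-\mu s}ds>-\infty.
\end{equation}
Both bounds depend only on $p$, $\mu$ and $B$, which gives the constant $C$. Dividing by $T$ shows that $\bar p_\pi\geq\lambda=\bar p_{\pi^*}$ for every online $\pi$. \qed

\subsection{The Proof of Theorem \ref{thm:full}}
\label{app:full}
The minimum is $\lambda$ by Theorem~\ref{thm:opt}, and in particular $\lambda\geq p(0)$. For $\pi^*$, \eqref{eq:full} is then immediate from \eqref{eq:tau} and $\theta_B=\lambda$. We show that a monotone threshold policy $\pi$ that violates \eqref{eq:full} is not optimal.

For such a policy, either $p(\tau_B^+)<\lambda$, or $\tau_B>0$ and $p(\tau_B^-)>\lambda$. In both cases we can choose $\epsilon>0$ so small that, with $\sigma=\max\{\tau_B,\epsilon\}$,
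\[
\eta=\int_\epsilon^\sigma(\lambda-p)^-+\int_\sigma^\infty(\lambda-p)^+>0.
\]
On the event $\{H_k(\epsilon)\geq B\}$ we have $U_k\leq\epsilon$, $g_k=\lambda-p$ on $[\epsilon,\infty)$, and $\max\{X_{k+1},\epsilon\}=\sigma$. There \eqref{eq:loss} gives $L_k(X_{k+1})\geq\eta$. With $q=\Pr(H(\epsilon)\geq B)>0$, \eqref{eq:wald} yields
\[
\Ex\sum_{k<N}L_k(X_{k+1})\geq\eta\big(q\,\Ex[N+1]-1\big).
\]
Also $T\leq\sum_{k=0}^NX_{k+1}$, and $X_{k+1}$ is at most $\tau_B$ plus the time of the $B$-th jump of $H_k$. So \eqref{eq:wald} gives $T\leq(\tau_B+B/\mu)\,\Ex[N+1]$. Substituting into \eqref{eq:identity} and using \eqref{eq:rem}, we obtain
\[
\bar p_\pi\geq\lambda+\frac{\eta q}{\tau_B+B/\mu}>\lambda.
\]
Hence $\pi$ is not optimal. \qed

\end{document}
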